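# Saturated Conversations: $d$ Key Terms Suffice for Near-Optimal Exploration in Multi-Agent Conversational Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational bandits for LLM response selection aim to replace optimal design by a few questions about key terms. Their analysis relies on a geometric claim: if the key terms cover the unit sphere of $\mathbb R^d$ well, then at most $d$ of them can supply any missing information with almost no waste. The existing rule for choosing these terms can produce a singular matrix, and barycentric spanners can lose a factor of order $d$. This paper proves that the claim is nevertheless true.

Suppose the key terms cover the sphere with an error $\varepsilon$ below an absolute constant. Then every information matrix is dominated by a design on only $d$ key terms, using $1+O(\varepsilon)$ times the ideal budget. The constants do not depend on $d$. Neither the number of terms nor the order of the overhead can be improved in general. In particular, every sufficiently fine $\varepsilon$-net of a sphere contains a basis with least singular value $1-O(\varepsilon)$. The main tool is a new selection theorem of Kadison–Singer type, in which the sample points must form an orthonormal basis.

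## 1 Introduction

Choosing an LLM response that suits a user requires learning a preference vector in a high-dimensional embedding space. Conversational bandits (Zhang et al. 2020) learn it from reactions to responses and from answers about *key terms*, such as a tone or a programming language.

Dai et al. (2025), following Li, Liu, and Lui (2024), proposed an economical way to combine these sources across devices. In their algorithm MACO, agents explore their surviving responses uniformly. For each under-explored eigenvector, the server supplies the nearest key term. Provided that every direction has a nearby key term, at most $d$ distinct questions are meant to fill the gaps, with no G-optimal design.

The underlying problem is whether *covering each direction separately lets $d$ vectors cover all directions at once*. A design with $d$ support points is called **saturated**. Three obstacles make this case difficult.

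❶ Small rounding errors accumulate. Moving each vector of an orthonormal basis by about $d^{-1/2}$ can make the basis singular. This invalidates Lemma 1 of Dai et al., whose proof omits the cross terms of an outer product.

❷ A fine net need not contain any basis close to an orthonormal one. There are $\varepsilon$-nets in which every basis has largest singular value $\Omega(\varepsilon\sqrt d)$.

❸ General selection methods need slack. Spectral sparsification uses a multiple of $d$ vectors, and restricted invertibility gives a constant bound only for a fraction of $d$ vectors. At exactly $d$, their guarantees deteriorate polynomially.

The contributions are as follows.

- **Saturated Completion.** We prove that $d$ key terms dominate any prescribed information matrix at a budget within $1+O(\varepsilon)$ of the ideal one (Theorem 1).
- **Selection on Orthonormal Bases.** We prove a dimension-free upper bound for a matrix-valued function summed over a suitable orthonormal basis (Theorem 2). It is an analogue of the theorem of Marcus, Spielman, and Srivastava (2015) with orthogonality in place of independence.
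- **Algorithm Design.** We give a multi-agent algorithm with $d$ distinct key terms per phase and a nearly minimal number of conversations for its information target (Theorem 3).
- **Tightness.** Explicit instances show that Theorem 1 is sharp and that the earlier saturated rules fail (Proposition 1).

## 2 System Model

For a symmetric matrix $X$, let $X_+$ be its positive part. The symbol $\preceq$ denotes the Loewner order. Spheres carry their uniform probability measures. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.1 Multi-Agent Response Selection

There are $M$ agents. Agent $m$ has a set $\mathcal A_m$ of at most $A$ responses, identified with unit vectors in $\mathbb R^d$. In each of $T$ rounds it selects $x_{m,t}\in\mathcal A_m$ and observes $\langle x_{m,t},\theta^*\rangle$ plus noise. The unknown preference satisfies $\|\theta^*\|\le1$. The regret is
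$$R_M(T)=\sum_{m=1}^M\sum_{t=1}^T\max_{x\in\mathcal A_m}\langle x-x_{m,t},\theta^*\rangle .$$

### 2.2 Conversational Mechanism

The key terms form a finite set $\mathcal K\subset S^{d-1}$. In each round an agent may also ask about one $x\in\mathcal K$. It then observes $\langle x,\theta^*\rangle$ plus noise and incurs no additional regret. All noise variables are independent, centered and 1-subgaussian.

A **completion** of a matrix $\Gamma\succeq0$ consists of key terms $x_i$ and weights $w_i\ge0$ such that
$$\sum_i w_ix_ix_i^\top\succeq\Gamma .$$
Its **budget** is $\sum_iw_i$, which is the number of conversations before rounding to integers. Taking traces shows that every budget is at least $\operatorname{tr}\Gamma$, even if arbitrary unit vectors are allowed as questions.

### 2.3 Communication Model

Agents exchange messages synchronously with a server. The communication cost is the number of scalars sent.

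## 3 Algorithm Design

The algorithm, SACO (saturated conversational online learning), follows the elimination scheme of MACO and changes the choice of key terms. Phase $p=1,2,\dots$ lasts $n_p$ rounds, and execution stops at round $T$. For a confidence level $\delta\in(0,1)$, put
$$n_p=2^p\lceil 4d/M\rceil,\qquad h=\frac3{4d},\qquad \iota=\log\frac{2AM\log_2(2T)}{\delta},\qquad \Delta_p=\sqrt{\frac{2\iota}{hMn_p}} .$$

### 3.1 SACO on a Local Agent

**Algorithm 1 (SACO-A).** Start with $\mathcal A_m^1=\mathcal A_m$. In phase $p$:

1. Schedule $n_p$ pulls by cycling through $\mathcal A_m^p$. Upload $G_m^p$, the sum of $xx^\top$ over these pulls.
2. Download the assigned questions. Perform the pulls and the conversations.
3. Upload the sum of feature vector times feedback over the phase, and download $\hat\theta_p$.
4. Set $\mathcal A_m^{p+1}=\{x\in\mathcal A_m^p:\max_{y\in\mathcal A_m^p}\langle y-x,\hat\theta_p\rangle\le2\Delta_p\}$.

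### 3.2 SACO on the Cloud Server

**Algorithm 2 (SACO-S).** In phase $p$:

1. Form the information deficit $\Gamma_p=\big(hMn_pI-\sum_mG_m^p\big)_+$.
2. Choose a completion of $\Gamma_p$ of least budget among those with $d$ key terms.
3. Request the $i$-th term $\lceil w_i\rceil$ times, dividing all requests evenly among the agents.
4. Broadcast the least-squares estimate $\hat\theta_p$ from the data of this phase.

### 3.3 Comparison with Eigenvector Matching

MACO chooses a key term for each eigenvector separately, whereas Step 2 chooses them jointly. The analysis must show that a cheap joint choice exists. Step 2 can be performed by enumerating $d$-tuples and solving a semidefinite program for each. No polynomial running time is claimed.

## 4 Performance Analysis

We use the coverage condition of Dai et al. All proofs are in the appendix.

**Condition 1 (Coverage).** For every unit vector $v$, some $x\in\mathcal K$ satisfies $\langle x,v\rangle\ge\beta$. Here $0<\beta<1$, and we write $\varepsilon=\sqrt{1-\beta^2}$.

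**Remark 1.** As in Dai et al., $\beta$ is taken close to 1. This forces $\mathcal K$ to have exponentially many elements. An orthonormal basis together with its negatives gives only $\beta=d^{-1/2}$.

**Theorem 1 (Saturated Completion).** *There are absolute constants $\varepsilon_0,C_*>0$ with the following property. Let $\mathcal K\subset S^{d-1}$ satisfy Condition 1 with $\varepsilon\le\varepsilon_0$. For every $\Gamma\succeq0$ there are $x_1,\dots,x_d\in\mathcal K$ and $w_1,\dots,w_d\ge0$ such that*
$$\sum_{i=1}^dw_ix_ix_i^\top\succeq\Gamma,\qquad \sum_{i=1}^dw_i\le(1+C_*\varepsilon)\operatorname{tr}\Gamma,\qquad \max_iw_i\le(1+C_*\varepsilon)\|\Gamma\|_{\rm op}.$$
*In particular, taking $\Gamma=I$, some $d$ key terms satisfy*
$$\lambda_{\min}\Big(\sum_{i=1}^dx_ix_i^\top\Big)\ge\frac1{1+C_*\varepsilon}.$$

**Remark 2.** Theorem 1 has three direct consequences.

1. Any experiment on unit vectors can be replaced by one on $d$ key terms with $1+O(\varepsilon)$ times the budget. The replacement is at least as good under every Loewner-monotone criterion, including A-, D-, E- and G-optimality.
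2. One fixed list of $d$ questions, each asked once, predicts the reward of any unit-norm response with variance at most $1+O(\varepsilon)$. Fewer questions cannot identify $\theta^*$.
3. For small $\varepsilon$, every $\varepsilon$-net of a sphere contains a basis with least singular value $1-O(\varepsilon)$. Infinite nets are included, because by compactness they contain finite $2\varepsilon$-nets.

The main ingredient is the following result, which involves no coverage assumption.

**Theorem 2 (Selection on Orthonormal Bases).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\tau\in(0,1]$ and $a>0$. Let $B$ be an even Borel map from $S^{d-1}$ to the positive semidefinite $n\times n$ matrices, with $\mathbb E\operatorname{tr}B\le a$. Let $\mathcal D\subset S^{d-1}$ be a Borel set of measure at most $\tau^2/C_0$. Then there is an orthonormal basis $u_1,\dots,u_d$, with every $u_i\notin\mathcal D$, such that*
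$$\sum_{i=1}^dB(u_i)\preceq(1+\tau)\,d\,\mathbb EB+C_0\tau^{-3}a\,I .$$

**Remark 3.** The bound has no factor $\log d$ or $\log n$, and $B$ need not be continuous. For example, partition the sphere into $n$ symmetric Borel sets of equal measure, and let $B$ be the diagonal matrix of their indicators. Then some orthonormal basis has at most $(1+\tau)d/n+C_0\tau^{-3}$ vectors in each set. The case $B=0$ is the theorem of Zakharov (2023) that every set of sufficiently large constant measure contains an orthonormal basis.

**Theorem 3 (Guarantees for SACO).** *Assume Condition 1 with $\varepsilon\le\min\{\varepsilon_0,1/(6C_*)\}$.*

1. ***Regret.*** *With probability at least $1-\delta$, $R_M(T)=O(M+\sqrt{dMT\iota})$.*
2. ***Communication.*** *The cost is $O(d^2M\log(2T))$.*
3. ***Conversations.*** *Phase $p$ uses at most $d$ distinct key terms and at most $(1+C_*\varepsilon)\operatorname{tr}\Gamma_p+d\le Mn_p$ conversations. It uses none if $\Gamma_p=0$. Any questions that raise $\sum_mG_m^p$ to at least $hMn_pI$ must number at least $\operatorname{tr}\Gamma_p$.*

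**Remark 4.** The regret rate is not new. It is the rate stated for MACO, and Huang et al. (2021) obtain $\widetilde O(\sqrt{dMT})$ using optimal design. The new part is item 3, which combines a saturated support with a nearly minimal budget.

## 5 Worst-Case Evaluation

This section compares selection rules on explicit instances.

**Proposition 1 (Limits of Completion).** *Each set $\mathcal K$ below is finite and satisfies Condition 1.*

1. ***The nearest key term can fail.*** *If $d\ge4$ and $\varepsilon^2>1/(d-1)$, there are a set $\mathcal K$, an active arm set and an eigenbasis for which the rule of MACO leaves the information matrix singular, whatever the weights.*
2. ***A barycentric spanner can lose a factor of order $d$.*** *If $\varepsilon\le1/2$ and $d\ge\varepsilon^{-2}$, some $\mathcal K$ has a barycentric spanner on which every completion of $I$ has budget at least $\varepsilon^2d^2$.*
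3. ***$d$ terms are necessary.*** *For every $\mathcal K$ and almost every unit vector $v$, a completion of $vv^\top$ needs $d$ key terms.*
4. ***The overhead is sharp.*** *For $d=2$ and arbitrarily small $\varepsilon$, there is a set $\mathcal K$ on which every saturated completion of $I$ has budget at least $d/(1-\varepsilon)$.*
5. ***No two-sided version holds.*** *For all $d\ge2$ and $\varepsilon$, there is a set $\mathcal K$ in which any $d$ terms satisfy $\lambda_{\max}(\sum_ix_ix_i^\top)\ge\varepsilon^2d/4$.*

The table gives the budget for completing $I$, divided by its lower bound $d$. The bounds for the known methods are derived in Appendix A.5.

| Rule | Distinct key terms | Relative budget |
|---|---|---|
| Barycentric spanner | $d$ | at most $d/\beta^2$; can be $\varepsilon^2d$ |
| Convex decomposition of each eigenvector | at most $d(d+1)$ | at most $1/\beta^2$ |
| The same, followed by sparsification | $O(d/\tau^2)$ | at most $(1+\tau)/\beta^2$ |
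| **Theorem 1** | $d$ | $1+O(\varepsilon)$ |

## 6 Related Work

Conversational linear bandits originate with Zhang et al. (2020). Wang et al. (2023) choose key terms from a barycentric spanner (Awerbuch and Kleinberg 2008). Matching deficient eigenvectors to key terms is due to Li, Liu, and Lui (2024), and Dai et al. (2025) use it to dispense with G-optimal design. Gopalan (2026) avoids optimal design for a single agent by randomized sampling, which does not address saturated supports.

In statistics, domination of every design by a saturated one is called the de la Garza phenomenon (de la Garza 1954; Yang 2010). It is known for structured regression models. Theorem 1 gives an approximate version for an arbitrary fine net in any dimension. For general point sets, Batson, Spielman, and Srivastava (2012) and Allen-Zhu et al. (2021) obtain overhead $1+\tau$ with $O(d/\tau^2)$ points. Bourgain and Tzafriri (1987) extract well-invertible subsets of proportional size. The closest result we know about full bases is that of Dong and Rudelson (2024), who find well-conditioned bases in exponentially large *random* frames with independent coordinates.

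Marcus, Spielman, and Srivastava (2015) prove the counterpart of Theorem 2 for independent vectors, with a better dependence on $\tau$. Two ideas in our proof come from earlier work. The resolvent barrier is from Batson, Spielman, and Srivastava. The control of equatorial averages through spherical harmonics and hypercontractivity follows Zakharov (2023). The new steps are the estimates that make these ideas compatible for matrices (Lemmas 2 and 3) and the fixed-point reduction of Theorem 1 to Theorem 2.

## 7 Conclusion and Future Work

Good coverage guarantees that $d$ key terms can supply any information deficit almost without waste, uniformly in the dimension. Two questions remain open. First, the proof needs $\beta$ above an absolute threshold, and its constants are very large. We do not know whether every fixed $\beta>0$ gives a dimension-free overhead. Second, the proof uses Brouwer's theorem, so it does not give an efficient way to find the key terms.

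## A Proof Appendix

### A.1 Facts

For functions on a sphere, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, with the Frobenius inner product for matrix values. Linear operators act entrywise on matrix-valued functions.

**Fact 1 (Spherical harmonics; see Atkinson and Han 2012).** Let $k\ge3$. The even functions in $L^2(S^{k-1})$ form an orthogonal sum $\mathcal H_0\oplus\mathcal H_2\oplus\mathcal H_4\oplus\cdots$ of irreducible $O(k)$-spaces. The even polynomials of degree at most $2j$ restrict to $\mathcal H_0\oplus\dots\oplus\mathcal H_{2j}$. Also
$$\dim\mathcal H_2=\frac{(k-1)(k+2)}2,\qquad \dim\mathcal H_4=\frac{k(k^2-1)(k+6)}{24}.$$
The equatorial average $\mathcal Rf(u)=\mathbb E_{v\perp u}f(v)$ fixes constants and acts on $\mathcal H_{2j}$ as the scalar
$$(-1)^j\prod_{i=1}^j\frac{2i-1}{k+2i-3}.$$
This scalar is $-1/(k-1)$ for $j=1$. For $j\ge2$ its absolute value is at most $3/(k^2-1)\le4/k^2$.

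**Fact 2 (Gaussian hypercontractivity; see Janson 1997).** If $P$ is a polynomial of degree at most 4 and $g$ is a standard Gaussian vector, then $\mathbb EP(g)^4\le9^4(\mathbb EP(g)^2)^2$.

**Fact 3 (Brouwer).** A continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.

### A.2 Proof of Theorem 1

We assume Theorem 2, which is proved in the next subsection. The plan is to stretch an orthonormal basis in the directions where its rounding errors will concentrate. Stretching changes those errors, so the stretch is chosen as a fixed point.

The case $\Gamma=0$ is trivial. Otherwise rescale so that $\operatorname{tr}\Gamma=d$. Put $b=3C_0$ and $\varepsilon_0=1/(4b)$.

**Rounding.** For $z\in\mathbb R^d$, let $x(z)\in\mathcal K$ maximize $|\langle x,z\rangle|$, with ties broken by a fixed order. Define
$$e(z)=z-\langle x(z),z\rangle x(z).$$
The map $e$ is Borel, odd and positively homogeneous. Condition 1 gives $\|e(z)\|\le\varepsilon\|z\|$. For $S\succ0$, let
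$$\Sigma(S)=\mathbb E_{z\sim\mathcal N(0,S)}\big[e(z)e(z)^\top\big]=d\,\mathbb E_{u\in S^{d-1}}\big[e(S^{1/2}u)e(S^{1/2}u)^\top\big].$$
Then $\operatorname{tr}\Sigma(S)\le\varepsilon^2\operatorname{tr}S$. Dominated convergence, applied to the Gaussian density, shows that $\Sigma$ is continuous.

**Fixed point.** Consider the compact convex set $\mathcal Q=\{Q:Q\succeq\varepsilon^2I,\ \operatorname{tr}Q\le4\varepsilon^2d\}$. For $Q\in\mathcal Q$ put
$$S(Q)=(1+\varepsilon)\Big(\Gamma+\frac b\varepsilon Q\Big).$$
This matrix is positive definite, and
$$\operatorname{tr}S(Q)\le(1+\varepsilon)(1+4b\varepsilon)d\le3d. \tag{1}$$
Hence $Q\mapsto\varepsilon^2I+\Sigma(S(Q))$ maps $\mathcal Q$ continuously into itself. Let $Q$ be a fixed point, and write $S=S(Q)$.

**Choice of basis.** Apply Theorem 2 with $\tau=1$, $a=3\varepsilon^2$, and
$$B(u)=e(S^{1/2}u)e(S^{1/2}u)^\top,\qquad \mathcal D=\{u:u^\top Qu>4C_0\varepsilon^2\}.$$
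The trace hypothesis follows from (1), and $\mathcal D$ has measure at most $1/C_0$ by Markov's inequality. We obtain an orthonormal basis $(u_i)$ outside $\mathcal D$. The vectors $z_i=S^{1/2}u_i$ satisfy
$$\sum_iz_iz_i^\top=S,\qquad \sum_ie(z_i)e(z_i)^\top\preceq2\Sigma(S)+3C_0\varepsilon^2I\preceq bQ .$$

Set $x_i=x(z_i)$ and $w_i=\langle x_i,z_i\rangle^2$. The inequality $(s+t)^2\le(1+\varepsilon)(s^2+t^2/\varepsilon)$ gives
$$z_iz_i^\top\preceq(1+\varepsilon)\big(w_ix_ix_i^\top+\varepsilon^{-1}e(z_i)e(z_i)^\top\big).$$
Summing over $i$ and dividing by $1+\varepsilon$ yields
$$\Gamma+\frac b\varepsilon Q\preceq\sum_iw_ix_ix_i^\top+\frac b\varepsilon Q .$$
Thus we have a completion of $\Gamma$.

Finally, $w_i\le u_i^\top Su_i$, so (1) bounds the budget. Since $u_i\notin\mathcal D$, we also have $w_i\le(1+\varepsilon)(\|\Gamma\|_{\rm op}+4bC_0\varepsilon)$. As $\|\Gamma\|_{\rm op}\ge1$, this is the required bound on each weight. ∎

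### A.3 Proof of Theorem 2

We choose the basis one vector at a time, reserving room for the expected contribution of the remaining subspace. Lemma 1 selects a vector while avoiding a small set. Lemma 2 controls restriction to an equator. Lemma 3 combines them to show that each step costs an amount summable over the remaining dimension $k$. In all three lemmas, $k\ge3$.

**Lemma 1 (Selection Outside a Small Set).** *Let $0<\gamma\le1/4$ and $\eta=(\gamma/162)^2$. On $S^{k-1}$, let $f$ be an even polynomial of degree at most 4, let $g\ge0$ be integrable, and let $\mathcal B$ have measure at most $\eta$. Then some $u\notin\mathcal B$ satisfies*
$$f(u)+g(u)\le\mathbb Ef+(1+4\gamma)\mathbb Eg .$$

*Proof.* Put $X=f-\mathbb Ef$. If $X=0$, average $g$ over the complement of $\mathcal B$.

Otherwise rescale $X$ so that $\mathbb EX^2=1$. It is the restriction of a homogeneous quartic. Apply Fact 2 in polar coordinates. The Gaussian radius $r$ satisfies $\mathbb Er^{16}\ge(\mathbb Er^8)^2$, so $\mathbb EX^4\le9^4$. Hölder's inequality then gives $\mathbb E|X|\ge1/81$, and hence $\mathbb EX_+\ge1/162$.

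Let $\mathcal E$ be the fraction $\gamma$ of $\{X>0\}$ on which $X$ is largest. By Cauchy–Schwarz,
$$\mathbb E[X1_{\mathcal E\cup\mathcal B}]\ge\gamma/162-\sqrt\eta=0.$$
The complement of $\mathcal E\cup\mathcal B$ has measure at least $1-2\gamma$. On it, the average of $f$ is at most $\mathbb Ef$, and the average of $g$ is at most $(1+4\gamma)\mathbb Eg$. Some point there has $f+g$ no larger than its average. ∎

Let $\Pi$ be the orthogonal projection onto $\mathcal H_0\oplus\mathcal H_2$, the space of quadratic forms. Let $\Pi_v$ restrict a function to the equator $S^{k-1}\cap v^\perp$ and then project onto the quadratic forms on that equator. The norm of $\Pi_vf$ is taken on the equator.

**Lemma 2 (High Degrees on an Equator).** *If $f$ is even, bounded and Borel, and $\Pi f=0$, then $\mathbb E_v\|\Pi_vf\|^2\le Ck^{-2}\|f\|^2$.*

*Proof.* For a symmetric operator $Q$ on $v^\perp$,
$$\mathbb E_{u\perp v}(u^\top Qu)^2=\frac{(\operatorname{tr}Q)^2+2\|Q\|_F^2}{k^2-1}.$$
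Write $f_{ij}(u)=f(u)u_iu_j$, where subscripts on $u$ denote coordinates. By duality,
$$\|\Pi_vf\|^2\le\frac{k^2}2\big\|\mathbb E_{u\perp v}[f(u)uu^\top]\big\|_F^2=\frac{k^2}2\sum_{i,j}\mathcal Rf_{ij}(v)^2 .$$
Each $f_{ij}$ is even with mean zero, and $\sum_{i,j}\|f_{ij}\|^2=\|f\|^2$. Let $(Y_\alpha)$ be an orthonormal basis of $\mathcal H_2$, and put $q(f)=\sum_{i,j,\alpha}\langle f,u_iu_jY_\alpha\rangle^2$. By Fact 1,
$$\mathbb E_v\|\Pi_vf\|^2\le\frac{k^2}2\Big(\frac{q(f)}{(k-1)^2}+\frac{16}{k^4}\|f\|^2\Big).$$

Only the $\mathcal H_4$-component of $f$ contributes to $q(f)$. The form $q$ is $O(k)$-invariant, so on $\mathcal H_4$ it is a multiple of the squared norm. Its trace there is at most $\sum_{i,j,\alpha}\|u_iu_jY_\alpha\|^2=\dim\mathcal H_2$. Therefore
$$q(f)\le\frac{\dim\mathcal H_2}{\dim\mathcal H_4}\|f\|^2\le\frac{12}{k^2}\|f\|^2,$$
which proves the lemma. ∎

Now fix
$$\omega=1+\tau,\qquad\gamma=\tau/10,\qquad\zeta=\gamma/68,\qquad\eta=(\gamma/162)^2,$$
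together with a matrix $\Lambda$ to be specified later.

A **state** consists of a subspace $N$ of dimension $k$, a matrix $Y\succeq0$, and a symmetric Borel subset $\mathcal G$ of the unit sphere of $N$. Write $\mathbb E_N$ for the average over that sphere. We require that
$$Z=\big(\Lambda-Y-\omega k\,\mathbb E_N[B1_{\mathcal G}]\big)^{-1}$$
exists and is positive definite. The **load** and the **potential** of the state are
$$\ell(u)=\begin{cases}\operatorname{tr}(ZB(u))/\zeta,&u\in\mathcal G,\\1,&u\notin\mathcal G,\end{cases}\qquad\qquad\Phi=\mathbb E_N\ell .$$

**Lemma 3 (One Step).** *Suppose a state has $\Phi\le\eta/2$. Then there are $u\in\mathcal G$ and $\mathcal G'\subseteq\mathcal G$ such that $(N\cap u^\perp,\,Y+B(u),\,\mathcal G')$ is a state with potential*
$$\Phi'\le\Phi+C_1\big(\Phi k^{-3/2}+\sqrt\Phi\,k^{-2}\big),$$
*where $C_1$ is an absolute constant.*

*Proof.* First delete from $\mathcal G$ all points with $\ell>1$. This can only decrease $Z$, so it can only decrease $\ell$ at every point. The claimed bound is increasing in $\Phi$, so we may assume $\ell\le1$. All expectations below are over the sphere of $N$.

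**Step 1: Decomposition.** Define the even, bounded, symmetric-matrix-valued functions
$$H=Z^{1/2}B1_{\mathcal G}Z^{1/2},\qquad L=\Pi H,\qquad U=H-L,\qquad K=\mathcal RH,\qquad J=k\,\mathbb EH-(k-1)K .$$
Both $H$ and $K$ are positive semidefinite with trace at most $\zeta$. Put $s=\|H\|$. Then
$$s^2\le\mathbb E(\operatorname{tr}H)^2\le\zeta^2\Phi .$$
Fact 1 gives
$$J=L-(k-1)\mathcal RU,\qquad\|\mathcal RU\|\le\frac{3\|U\|}{k^2-1},\qquad\|J\|\le s. \tag{2}$$

The central quantity is the correlation of $H$ at a random orthogonal pair:
$$\chi=\langle\mathcal RH,H\rangle=\mathbb E_{u\perp v}\operatorname{tr}\big(H(u)H(v)\big)\ge0 .$$
We will bound every term by a multiple of $\chi$ plus a summable error. Since $\chi=\langle\mathcal RL,L\rangle+\langle\mathcal RU,U\rangle$, Fact 1 also gives
$$|\langle\mathcal RL,L\rangle-\chi|\le\frac{4s^2}{k^2},\qquad\|\mathcal RL\|^2\le\langle\mathcal RL,L\rangle+\frac{2s^2}{k-1}\le\chi+\frac{Cs^2}k. \tag{3}$$

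**Step 2: The new potential.** For $u\in\mathcal G$, take $\mathcal G'=\mathcal G\cap u^\perp$ and put $D=H-\omega J$. The matrix to be inverted in the new state is
$$Z^{-1/2}(I-D(u))Z^{-1/2}.$$
Let $\mathcal B$ consist of the points outside $\mathcal G$ and those with $\|D\|_{\rm op}>1/2$. Since $\omega\le2$, (2) gives $\|D\|\le3s$. So $\mathcal B$ has measure at most $\Phi+36s^2\le2\Phi\le\eta$.

Every $u\notin\mathcal B$ gives a state. At such a point,
$$(I-D)^{-1}\preceq I+D+2D^2,\qquad D^2\preceq2\zeta H+2\omega^2J^2 .$$
The new potential satisfies $\zeta\Phi'=\zeta\mathcal R\ell+\operatorname{tr}\big(K((I-D)^{-1}-I)\big)$, with all functions evaluated at $u$. Hence
$$\zeta\Phi'\le\zeta\mathcal R\ell+(1+4\zeta)\operatorname{tr}(KH)-\omega\operatorname{tr}(KJ)+4\omega^2\operatorname{tr}(KJ^2). \tag{4}$$

**Step 3: The linear term in $J$.** By (2), $\operatorname{tr}(KJ)=\operatorname{tr}((\mathcal RL)L)+\rho$, where
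$$\rho=\operatorname{tr}((\mathcal RU)J)-(k-1)\operatorname{tr}((\mathcal RL)(\mathcal RU)).$$
Cauchy–Schwarz, (2) and (3) give $\mathbb E|\rho|\le3s\sqrt\chi/k+Cs^2k^{-3/2}$. Use $6s\sqrt\chi/k\le\gamma\chi+9s^2/(\gamma k^2)$ and $s^2/\gamma\le\zeta\Phi$ to obtain
$$\omega\,\mathbb E|\rho|\le\gamma\chi+C\zeta\Phi k^{-3/2}. \tag{5}$$

**Step 4: The quadratic term in $J$.** A uniform orthogonal pair is exchangeable, so
$$\mathbb E\operatorname{tr}(KL^2)=\mathbb E_v\,\mathbb E_{u\perp v}\|L(u)H(v)^{1/2}\|_F^2 .$$
On the equator of $v$ we have $L=\Pi_vH-\Pi_vU$. For fixed $v$, the projection commutes with right multiplication by $H(v)^{1/2}$ and is a contraction on that equator. Therefore
$$\mathbb E\operatorname{tr}(KL^2)\le2\,\mathbb E_{u\perp v}\operatorname{tr}\big(H(u)^2H(v)\big)+2\zeta\,\mathbb E_v\|\Pi_vU\|^2\le2\zeta\chi+C\zeta s^2k^{-2}.$$
The last step uses $H^2\preceq\zeta H$ and Lemma 2, applied entrywise. Since $J^2\preceq2L^2+2(k-1)^2(\mathcal RU)^2$, it follows that
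$$4\omega^2\,\mathbb E\operatorname{tr}(KJ^2)\le64\zeta\chi+C\zeta\Phi k^{-2}. \tag{6}$$

**Step 5: Selection.** The right side of (4) is at most $f+g$, where
$$f=\zeta\mathcal R\Pi\ell-\omega\operatorname{tr}((\mathcal RL)L),$$
$$g=\zeta|\mathcal R(\ell-\Pi\ell)|+(1+4\zeta)\operatorname{tr}(KH)+\omega|\rho|+4\omega^2\operatorname{tr}(KJ^2).$$
Here $f$ is an even polynomial of degree at most 4, and $g\ge0$. By (3),
$$\mathbb Ef\le\zeta\Phi-\omega\chi+C\zeta\Phi k^{-2}.$$
Because $\|\ell\|^2\le\Phi$, Fact 1 gives $\mathbb E|\mathcal R(\ell-\Pi\ell)|\le4\sqrt\Phi\,k^{-2}$. Together with (5), (6) and $68\zeta=\gamma$, this yields
$$\mathbb Eg\le(1+2\gamma)\chi+C\zeta\big(\Phi k^{-3/2}+\sqrt\Phi\,k^{-2}\big).$$

Apply Lemma 1 to $f$, $g$ and $\mathcal B$. The total coefficient of $\chi$ is $(1+4\gamma)(1+2\gamma)-\omega\le0$, and $\chi\ge0$. Dropping this term and dividing by $\zeta$ proves the lemma. ∎

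**Completion of the proof of Theorem 2.** Let $k_0\ge3$ be the least integer such that $\bar\Phi:=k_0^{-3/2}$ satisfies
$$\bar\Phi\le\eta/2,\qquad C_1\big(2k_0^{-1/2}+k_0^{-1/4}\big)\le\tfrac12 .$$
Then $\bar\Phi\ge c\tau^2$. Put
$$\Lambda=\omega d\,\mathbb EB+\frac{4a}{\zeta\bar\Phi}I .$$
For a sufficiently large absolute constant $C_0$, we have $4/(\zeta\bar\Phi)\le C_0\tau^{-3}$, and $\mathcal D\cup-\mathcal D$ has measure at most $\bar\Phi/4$.

Start with $N=\mathbb R^d$, $Y=0$ and $\mathcal G=S^{d-1}\setminus(\mathcal D\cup-\mathcal D)$. This is a state with $Z\preceq\frac{\zeta\bar\Phi}{4a}I$, so $\Phi\le\bar\Phi/2$.

Apply Lemma 3 repeatedly while $\dim N>k_0$. As long as the earlier potentials are at most $\bar\Phi$, the total increase is at most
$$C_1\sum_{k>k_0}\big(\bar\Phi k^{-3/2}+\bar\Phi^{1/2}k^{-2}\big)\le C_1\bar\Phi\big(2k_0^{-1/2}+k_0^{-1/4}\big)\le\bar\Phi/2 .$$
By induction the potential never exceeds $\bar\Phi$, so every application is valid. The chosen vectors are orthonormal and avoid $\mathcal D$.

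We reach a state with $k=\dim N\le k_0$. A uniformly random orthonormal basis of $N$ has expected total load $k\Phi\le k_0\bar\Phi<1$. Choose such a basis $v_1,\dots,v_k$ with total load below 1. All its vectors lie in $\mathcal G$, and $\operatorname{tr}\big(Z\sum_jB(v_j)\big)<\zeta<1$. Hence
$$\sum_jB(v_j)\preceq Z^{-1}\preceq\Lambda-Y .$$
Together with the earlier vectors, these form an orthonormal basis of $\mathbb R^d$ outside $\mathcal D$ on which the sum of $B$ is at most $\Lambda$. ∎

### A.4 Proof of Theorem 3

**Conversations.** Theorem 1 bounds the budget, and rounding up adds at most $d$ conversations. We have $\operatorname{tr}\Gamma_p\le\frac34Mn_p$ and $d\le Mn_p/8$. The total is therefore at most $(\frac76\cdot\frac34+\frac18)Mn_p=Mn_p$, so one question per agent per round suffices. If $\Gamma_p=0$, all weights vanish.

Conversely, suppose that unit vectors $y_j$ satisfy $\sum_jy_jy_j^\top\succeq hMn_pI-\sum_mG_m^p$. Taking the trace against the projection onto the range of $\Gamma_p$ shows that there are at least $\operatorname{tr}\Gamma_p$ of them.

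**Regret.** The design of phase $p$ is fixed given the earlier phases. If the phase is completed, its information matrix is at least $hMn_pI$. For any unit $x$, the error $\langle x,\hat\theta_p-\theta^*\rangle$ is then conditionally subgaussian with variance proxy at most $1/(hMn_p)$. Its absolute value exceeds $\Delta_p$ with probability at most $2e^{-\iota}$.

There are at most $\log_2(2T)$ phases. By a union bound, with probability at least $1-\delta$ no such deviation occurs for any arm in any completed phase. On this event each agent retains an optimal arm, and all arms in $\mathcal A_m^{p+1}$ have gap at most $4\Delta_p$.

Phase $p+1$ starts only if $n_p\le T$, and it costs at most $8Mn_p\Delta_p=O(\sqrt{dMn_p\iota})$. These costs sum geometrically to $O(\sqrt{dMT\iota})$. The first phase costs at most $2\min\{8d+2M,MT\}=O(M+\sqrt{dMT})$.

**Communication.** Each agent exchanges $O(d^2)$ scalars per phase. ∎

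### A.5 Proof of Proposition 1 and the Bounds in the Table

**Item 1.** Let $e_1,\dots,e_d$ be the standard basis. Put $r=d-1$, $\kappa=\sqrt{1-1/r}$ and $v=e_1+\dots+e_r$. For $j\le r$, define the unit vector $y_j=(e_j-v/r)/\kappa$. Then $\langle y_j,e_j\rangle=\kappa$ and $y_j\perp v$. Also $|\langle y_i,e_j\rangle|<\kappa$ for $i\ne j$.

The caps $\{x:\pm\langle x,e_j\rangle\ge\kappa\}$, for $j\le r$, are disjoint, and $\beta<\kappa$. A sufficiently dense finite subset of their complement therefore satisfies Condition 1. Add the points $\pm y_j$ to obtain $\mathcal K$.

If the only active arm is $e_d$, then $e_1,\dots,e_r$ form an eigenbasis of the deficient subspace. Their nearest key terms are $y_1,\dots,y_r$. The arm and all these terms are orthogonal to $v$.

**Item 2.** Put $\lambda=1/(\varepsilon^2d)$ and $t=(1-\lambda)/(d-1)$. Choose unit vectors $x_1,\dots,x_d$ with Gram matrix $(1+t)I-t\mathbf 1\mathbf 1^\top$. Their dual basis $(y_i)$ has Gram matrix
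$$\frac I{1+t}+\frac1d\Big(\frac1\lambda-\frac1{1+t}\Big)\mathbf 1\mathbf 1^\top .$$
Thus $1\le\|y_i\|^2\le1+\varepsilon^2$, and $|\langle y_i,y_j\rangle|\le\varepsilon^2$ for $i\ne j$.

The caps $\{x:\pm\langle x,y_i\rangle>1\}$ have angular radius at most $\arctan\varepsilon<\arcsin\varepsilon$. Their closures are disjoint when $\varepsilon\le1/2$. Take for $\mathcal K$ a sufficiently dense finite subset of their complement that contains every $x_i$. It satisfies Condition 1.

Every key term has coefficients in $[-1,1]$ in the basis $(x_i)$, so this basis is a barycentric spanner. The unit vector $v$ parallel to $\sum_ix_i$ has $\langle x_i,v\rangle^2=\lambda/d$ for every $i$. A completion of $I$ on this basis therefore has budget at least $d/\lambda=\varepsilon^2d^2$.

**Item 3.** The terms of a completion of $vv^\top$ must have $v$ in their span. The spans of fewer than $d$ key terms form a finite union of proper subspaces.

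**Item 4.** Let $\mathcal K$ be the vertices of a regular $2q$-gon with $q\ge3$ odd. Condition 1 holds with $\varepsilon=\sin(\pi/(2q))$, and any $x,y\in\mathcal K$ satisfy $|\langle x,y\rangle|\ge\varepsilon$. With $W=w_1+w_2$,
$$\lambda_{\min}(w_1xx^\top+w_2yy^\top)=\frac{W-\sqrt{(w_1-w_2)^2+4w_1w_2\langle x,y\rangle^2}}2\le\frac{W(1-\varepsilon)}2 .$$
A completion of $I$ thus needs $W\ge2/(1-\varepsilon)$.

**Item 5.** Take a sufficiently dense finite subset of $\{x\in S^{d-1}:|\langle x,e_1\rangle|\ge\varepsilon/2\}$, and evaluate the quadratic form at $e_1$. ∎

**Bounds in the table.** If the columns of $X$ form a barycentric spanner, then $\beta\le\|X^\top v\|_1\le\sqrt d\,\|X^\top v\|_2$ for every unit $v$. This gives the upper bound in the first row.

By separation, Condition 1 implies $\beta v\in\operatorname{conv}\mathcal K$. By Carathéodory's theorem, write $\beta v=\sum_j\pi_jx_j$ as a convex combination of at most $d+1$ key terms. Jensen's inequality gives $\sum_j\pi_jx_jx_j^\top\succeq\beta^2vv^\top$. Applying this to each vector of an orthonormal basis gives the second row.

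For the third row, use the theorem of Batson, Spielman, and Srivastava (2012). It states that, for $\tau\in(0,1]$, any sum $V$ of positive semidefinite rank-one $d\times d$ matrices has a nonnegative reweighting $V'$ with $O(d/\tau^2)$ nonzero terms and $V\preceq V'\preceq(1+\tau)V$. The resulting budget is $\operatorname{tr}V'\le(1+\tau)\operatorname{tr}V$.
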